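# Bidirectional compression with the wrong participation probability: acceleration and tight complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Artemis algorithm of Philippenko and Dieuleveut compresses messages in both directions and keeps a memory on each worker. Its server divides the incoming messages by the participation probability $p$, which makes the update unbiased. We ask what happens when it divides by another number $\hat p$. We show that overestimating $p$ turns the memory into a momentum term and accelerates the algorithm, with no additional variable or message. For smooth strongly convex problems with condition number $\kappa$, we determine the worst-case number of rounds under the best tuning, up to absolute constants. With many workers, the true value of $p$ requires order $\kappa$ rounds. The best value requires order $\sqrt\kappa$ with an exact downlink and order $\kappa^{2/3}$ with a compressed one, and no tuning improves these exponents. A large $\hat p$ also removes the downlink variance from the saturation level.

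## 1 Introduction

Large models are commonly trained by $N$ workers that keep their own data and communicate with a central server. Together they solve

$$\min_{w\in\mathbb R^d}F(w),\qquad F(w)=\frac1N\sum_{i=1}^NF_i(w),\tag{1}$$

where worker $i$ has a stochastic gradient oracle for $F_i$. Bandwidth is limited in both directions, the functions $F_i$ differ, and each worker is available in a given round only with some probability $p$.

Artemis [Philippenko and Dieuleveut, 2020] handles these three constraints together. It compresses the uplink and the downlink by unbiased operators with relative variances $\omega_{\rm up}$ and $\omega_{\rm dwn}$. Each active worker sends the compressed difference between its gradient and a local memory. In the recommended variant, PP2, the server multiplies these messages by $1/p$ and adds them to the average memory. Throughout, we write

$$\omega=\omega_{\rm dwn},\qquad \tau=\frac{1+\omega_{\rm up}}p .$$

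A server may not know $p$. Appendix A.1 of that paper suggests using an estimate $\hat p$, on the grounds that this only rescales the step size. That is true of the other variant, PP1. In PP2, the messages are rescaled and the memory is not, so the algorithm changes. This raises the question that we study: *how does Artemis behave when $\hat p\ne p$, and is the true value the best one?*

It is far from the best. We prove that the optimally tuned algorithm needs of the order of $\mathcal K\log(1/\varepsilon)$ rounds to reach accuracy $\varepsilon$, where

$$\boxed{\ \mathcal K=\tau+\sqrt\kappa+\kappa^{2/3}\big(\omega^{1/3}+\omega\big)+\frac{\kappa\tau}N+\kappa\,\omega\min\Big(1,\frac\tau N\Big).\ }\tag{2}$$

Our contributions are the following.

1. We prove **linear convergence for overestimated $p$** (Theorem 1), with gradient noise controlled only at the optimum. The admissible step size grows with $\hat p$ and can be much larger than the inverse smoothness constant.
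2. We deduce that **Artemis accelerates without being modified** (Theorem 2). To our knowledge, earlier guarantees for this recursion are all at least linear in $\kappa$.
3. We show that **the two compression factors need not multiply in the saturation level**, although their product is known to be tight when $\hat p=p$.
4. We prove a **matching lower bound over all tunings** (Theorem 3). We also show that every $\hat p\le p$ needs order $\kappa(1+\omega)$ rounds.

**Table 1.** Rounds without gradient noise, up to constants and $\log(1/\varepsilon)$. Bounds marked † are stated for $p=1$. References are in Section 2.2.

| Method | Compression | Added to the memory | Rounds |
|---|---|---|---|
| DIANA† | one-way | nothing | $\tau+\kappa+\kappa\tau/N$ |
| ADIANA† | one-way | momentum, reference point | $\tau+\sqrt\kappa+\tau\sqrt{\kappa/N}$ |
| EF21-P + DIANA† | two-way | server error feedback | $\tau+\kappa(1+\omega)+\kappa\tau/N$ |
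| Artemis, $\hat p=p$ | two-way | nothing | $\tau+\kappa(1+\omega)(1+\tau/N)$ |
| **Artemis, best $\hat p$ (new)** | two-way | nothing | $\mathcal K$, **tight** |

Section 2 gives the algorithm, the assumptions and the related work. Section 3 states the results and Section 4 concludes. Complete proofs are in Appendices A and B.

## 2 Problem statement

Let $S_k$ be the set of workers active at round $k$, and let $\mathsf g^i_{k+1}$ be the oracle of worker $i$. The memories $h^i_k$ and their average $h_k$ start at zero. Each $i\in S_k$ computes

$$\Delta^i_k=\mathsf g^i_{k+1}(w_k)-h^i_k,\qquad \widehat\Delta^i_k=\mathcal C_{\rm up}(\Delta^i_k),\qquad h^i_{k+1}=h^i_k+\alpha\widehat\Delta^i_k .$$

The other workers keep their memories. The server updates $h_k$ from the messages and sets

$$\hat g_k=h_k+\frac1{\hat pN}\sum_{i\in S_k}\widehat\Delta^i_k,\qquad w_{k+1}=w_k-\gamma\,\mathcal C_{\rm dwn}(\hat g_k).\tag{3}$$

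As in the original algorithm, returning workers catch up with the current model. A *tuning* is a triple $(\alpha,\gamma,\hat p)$ of positive numbers. We allow $\hat p>1$, so the question also makes sense under full participation.

Two combinations of the parameters govern the dynamics:

$$a=\alpha p,\qquad \theta=p/\hat p .$$

Let $\tilde g_k$ be the value that $\hat g_k$ would take with $\hat p=p$. It is an unbiased estimate of $\nabla F(w_k)$. With $\epsilon_k=\mathcal C_{\rm dwn}(\hat g_k)-\hat g_k$, the algorithm satisfies

$$h_{k+1}=(1-a)h_k+a\tilde g_k,\qquad w_{k+1}=w_k-\gamma\big((1-\theta)h_k+\theta\tilde g_k+\epsilon_k\big).\tag{4}$$

**Remark 1 (The memory is a momentum buffer).** Without $\epsilon_k$, recursion (4) is the quasi-hyperbolic momentum method of Ma and Yarats [2019]. The choice $\hat p=p$ is exactly the one that cancels the momentum. The downlink error is added *after* the momentum has been formed, and this is the main difficulty in the analysis.

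### 2.1 Assumptions

We use the assumptions of Philippenko and Dieuleveut [2020], with the batch size absorbed into $\sigma_*$. All oracle calls, compressions and participation decisions use independent randomness.

**Assumption 1 (Strong convexity).** $F$ is $\mu$-strongly convex, with minimizer $w_*$.

**Assumption 2 (Cocoercivity in quadratic mean).** The oracles are unbiased, and for all $w,w'$,
$$\mathbb E\|\mathsf g^i_k(w)-\mathsf g^i_k(w')\|^2\le L\langle\nabla F_i(w)-\nabla F_i(w'),w-w'\rangle .$$

This implies that each $F_i$ is convex and $L$-smooth. For exact gradients the two conditions are equivalent.

**Assumption 3 (Noise at the optimum).** $\mathbb E\|\mathsf g^i_k(w_*)-\nabla F_i(w_*)\|^2\le\sigma_*^2$.

**Assumption 4 (Compression).** For all $x$, $\mathbb E\,\mathcal C_{\rm up/dwn}(x)=x$ and $\mathbb E\|\mathcal C_{\rm up/dwn}(x)-x\|^2\le\omega_{\rm up/dwn}\|x\|^2$.

**Assumption 5 (Participation).** At each round, each worker is active with probability $p$.

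We write $\kappa=L/\mu$, $\delta_0=\|w_0-w_*\|$, $h^i_*=\nabla F_i(w_*)$ and $B^2=\frac1N\sum_i\|h^i_*\|^2$.

### 2.2 Related work on biased memories and acceleration

The memory comes from DIANA [Mishchenko et al., 2019; Horváth et al., 2019]. The closest work to ours is EF-BV [Condat et al., 2022], which gives the messages an adjustable weight. With unbiased operators, it coincides with (3) for $p=1$ and $\omega=0$. Its analysis requires $\gamma\le1/L$ for every weight. Morin and Giselsson [2019] and Driggs et al. [2019] adjust the same weight for finite sums, again with steps of order at most $1/L$. These works use the weight to trade bias against variance, and none obtains acceleration. That stale information can act as momentum was observed for asynchronous SGD by Mitliagkas et al. [2016].

Acceleration under compression is known for methods designed for it. ADIANA [Li et al., 2020] is optimal for one-way compression among linear-span methods [He et al., 2023]. For two-way compression, 2Direction [Tyurin and Richtárik, 2023] combines momentum with error feedback, and BiCoLoR [Condat et al., 2026] uses local training. The effect of the downlink can also be reduced by keeping an exact model on the server, as in MCM [Philippenko and Dieuleveut, 2021] and EF21-P [Gruntkowska et al., 2023]. Recursion (3) has none of these mechanisms.

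Our upper bound combines a distance with a function value at an averaged point, as in Lan [2012] and Defazio et al. [2024]. We average at twice the natural rate and add a quadratic term that absorbs the downlink error. This choice was guided by the multipliers of Zames and Falb [1968], used in optimization by Lessard et al. [2016].

## 3 Theoretical results

Fix $c=2^{-9}$. We have not optimized any numerical constant. The downlink enters our guarantee only through its *effective variance*

$$\Omega=\omega\Big(\theta^2+\min\big(1,\ \theta^2\gamma L/a\big)\Big).$$

**Theorem 1 (Convergence with an overestimated probability).** Under Assumptions 1 to 5, let $\hat p\ge p$ and $\alpha\le1/(1+\omega_{\rm up})$. Suppose that

$$\frac a\theta+\frac{a\,\Omega}{\theta^2}\le c,\qquad \gamma L(1+\Omega)\Big(\theta+\frac\tau N\Big)\le c,\qquad\gamma\mu\le a.\tag{5}$$

Then for all $k$,

$$\mathbb E\|w_k-w_*\|^2\le\Big(1-\frac{\gamma\mu}8\Big)^k\Big(8\kappa\delta_0^2+\frac{B^2}{\mu L}\Big)+5376\,\frac{\gamma(1+\Omega)\tau\sigma_*^2}{\mu N}.$$

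The proof is in Appendix B.1. Three comments are in order.

1. **Step size.** For $\theta=1$, the second condition in (5) is that of the original analysis, up to a constant. In general, its factor $1+\tau/N$ becomes $\theta+\tau/N$. With many workers, the step can grow by the factor $\hat p/p$.
2. **Heterogeneity.** As in the unbiased case, $B$ affects only the transient term.
3. **No reweighting.** Take $\hat p=1$ and $\alpha=\frac c4\min\big(1/(1+\omega_{\rm up}),\,p/\omega\big)$. Then $1/(\gamma\mu)$ can be of order $\tau+\omega/p^2+\kappa(1+\omega)(p+\tau/N)$. For large $\kappa$ and $N$, omitting the factor $1/p$ thus multiplies the bound on the number of rounds by $p$.

To compare tunings, fix $N,p,\omega_{\rm up},\omega,\mu$ and $L$.

**Definition 1.** A tuning *has rate* $\rho\in(0,1)$ if there is a constant $C_0$ such that
$$\mathbb E\|w_k-w_*\|^2\le C_0(1-\rho)^k(\delta_0^2+B^2)$$
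for all $k$, in every dimension, on every instance satisfying Assumptions 1 to 5 with $\sigma_*=0$. The constant may depend on the tuning and on the fixed parameters.

**Theorem 2 (Acceleration).** There is an absolute constant $C$ for which both tunings in Table 2 satisfy the hypotheses of Theorem 1. Tuning II also has $\Omega\le1$, and remains valid for any smaller $\gamma$. Consequently, some tuning has rate $1/(8C\mathcal K)$.

**Table 2.** Two tunings. In both, $\alpha=1/(pK)$, $\gamma=1/(\mu K)$ and $\hat p=p/\theta$.

| Tuning | Range | $K$ | $\theta$ |
|---|---|---|---|
| I | $N\ge\tau$ | $C\mathcal K$ | $\frac2c\big(1/K+\sqrt{\omega/K}\big)$ |
| II | any $N$ | $C(\tau+\sqrt\kappa+\kappa\omega+\kappa\tau/N)$ | $2/(cK)$ |

The proof is in Appendix B.2. The theorem has three consequences.

1. **Exact downlink.** If $\omega=0$ and $N\ge\kappa$, then $\mathcal K$ is of order $\tau+\sqrt\kappa$. For $p=1$, this matches ADIANA using only the variables of DIANA.
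2. **Compressed downlink.** If $\omega\ge1$ and $N\ge\tau\kappa^{1/3}$, then $\mathcal K$ is of order $\tau+\omega\kappa^{2/3}$, in place of $\tau+\omega\kappa$.
3. **Saturation level.** Under Tuning II it is $O\big(\gamma\tau\sigma_*^2/(\mu N)\big)$, with no downlink factor. The product $(1+\omega_{\rm up})(1+\omega_{\rm dwn})$ in the lower bound of Philippenko and Dieuleveut [2020, Theorem 3] is therefore a cost of the unbiased weight.

### 3.1 Lower bound over all tunings

Every term of (2) is necessary. The range of $\alpha$ below contains those of Theorem 1 and of the original analysis.

**Theorem 3 (Lower bound).** There is an absolute constant $c'>0$ with the following property. Let $N\ge2$, $\kappa\ge4$, $\omega_{\rm up}\ge1$ and $\omega\ge0$. If a tuning with $\alpha\le2/(1+\omega_{\rm up})$ has rate $\rho$, then
$$1/\rho\ge c'\,\mathcal K .$$
If moreover $\hat p\le p$, then also $1/\rho\ge c'\kappa(1+\omega)$.

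**Interpretation.** The exponent $2/3$ has the following informal explanation. Suppose that a downlink error pushes the model into a region where the loss is steep on one side and flat on the other. The model rebounds, and the memory converts the displacement into a velocity smaller by the factor $a/\theta$. On the flat side this velocity lasts for $1/a$ rounds, and it generates new downlink errors at each of them. Stability thus requires $\omega(a/\theta)^2/a\lesssim1$, which is the first condition in (5). For $\omega\ge1$, minimizing $1/a+\kappa\omega\theta$ under this constraint gives $\omega\kappa^{2/3}$.

**Proof and assumptions.** The proof, in Appendix B.3, uses exact gradients and piecewise quadratic losses whose dimension grows with the horizon. Its operators satisfy Assumption 4 but are adversarial, so a particular compressor may allow a better rate. The theorem concerns recursion (3) and does not restrict the other algorithms of Section 2.2.

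## 4 Conclusion

The participation probability given to Artemis controls how much of its memory acts as momentum, and the true value switches that momentum off. We have determined the worst-case complexity under the best choice. Overestimation reduces the dependence on $\kappa$ to $\sqrt\kappa$ or $\kappa^{2/3}$ when workers are numerous, and it can remove the downlink from the saturation level. Our tunings require $\mu$ and $L$, and we have not tested them numerically. Whether standard quantizers allow an exponent below $2/3$ remains open.

## A Technical results

### A.1 Lemmas for the upper bound

The hypotheses of Theorem 1 hold in this subsection. Let $\mathbb E_k$ be the expectation given everything before round $k$. Set

$$g_k=\nabla F(w_k),\qquad G_k=\langle g_k,w_k-w_*\rangle,\qquad M_k=\frac1N\sum_i\|h^i_k-h^i_*\|^2,$$
$$v_k=\mathbb E_k\|\tilde g_k-g_k\|^2,\qquad e_k=\mathbb E_k\|\epsilon_k\|^2 .$$

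Both $F(w_k)-F(w_*)$ and $\mu\|w_k-w_*\|^2$ are at most $G_k$. The noises $\tilde g_k-g_k$ and $\epsilon_k$ are conditionally centered and uncorrelated. The first lemma is the standard estimate for DIANA-type memories.

**Lemma 1 (Variance and memory).**
$$v_k\le\frac{2\tau}N\big(2LG_k+2\sigma_*^2+M_k\big),\qquad \mathbb E_kM_{k+1}\le(1-a)M_k+2a\big(LG_k+\sigma_*^2\big).$$

*Proof.* Assumptions 2 and 3 give $\frac1N\sum_i\mathbb E_k\|\mathsf g^i_{k+1}(w_k)-h^i_*\|^2\le2LG_k+2\sigma_*^2$. By independence, $v_k\le\frac\tau{N^2}\sum_i\mathbb E_k\|\Delta^i_k\|^2$. Adding and subtracting $h^i_*$ in $\Delta^i_k$ proves the first bound.

For an active worker, average over the compression and use $\alpha^2(1+\omega_{\rm up})\le\alpha$. The mean of $\|h^i_{k+1}-h^i_*\|^2$ is then at most
$$\|h^i_k-h^i_*\|^2+2\alpha\langle h^i_k-h^i_*,\Delta^i_k\rangle+\alpha\|\Delta^i_k\|^2=(1-\alpha)\|h^i_k-h^i_*\|^2+\alpha\|\mathsf g^i_{k+1}(w_k)-h^i_*\|^2 .$$
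Averaging over participation, the oracle and $i$ proves the second bound. ∎

We now construct the Lyapunov function. Define

$$\rho=\frac{\gamma\mu}8,\qquad\beta=\frac{2a}\theta,\qquad\eta=32\gamma\theta(1+\Omega),$$
$$A=\frac{2(1-\theta)}{2-\theta},\qquad r=2-A-\frac{\beta^2\eta}{\gamma a},\qquad m=\frac{(2-\theta)\beta}{\beta-\rho}.$$

By (5) and $\theta\le1$, we have $\beta^2\eta/(\gamma a)=128a(1+\Omega)/\theta\le1/4$. The same conditions give

$$\rho\le a/8,\qquad 2a\le\beta\le\tfrac12,\qquad\eta L\le1,\qquad0\le A\le1,\qquad\tfrac12\le r\le2,\qquad1\le m\le3 .$$

Let $\iota=1$ if $\gamma L/a\le\theta^{-2}$, and $\iota=0$ otherwise. Starting from $x_0=w_0$, define

$$x_{k+1}=(1-\beta)x_k+\beta(w_k-\eta g_k)-\iota\gamma\epsilon_k,$$
$$y_k=\frac\beta\gamma(x_k-w_k)-Ah_k,\qquad z_k=w_k-\frac{\gamma(1-\theta)}ah_k .$$

Using (4), $\beta\theta=2a$ and $A(\beta-a)=\beta(1-\theta)$, we obtain

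$$z_{k+1}=z_k-\gamma(\tilde g_k+\epsilon_k),\tag{S1}$$
$$y_{k+1}=(1-\beta)y_k+ar\,g_k+a(2-A)(\tilde g_k-g_k)+(1-\iota)\beta\epsilon_k.\tag{S2}$$

Let $\Phi_k=Z_k+H_k+X_k+Y_k$, where

$$Z_k=\frac{\|z_k-w_*\|^2}{2\gamma},\qquad H_k=\frac{\gamma(1-\theta)\|h_k\|^2}{2a^2(1-a)},$$
$$X_k=\frac ma\big(F(x_k)-F(w_*)\big),\qquad Y_k=\frac{\gamma(2-\theta)\|y_k\|^2}{2a^2r(1-\beta)} .$$

**Lemma 2 (One-step inequality).**
$$\mathbb E_k\Phi_{k+1}\le(1-\rho)\Phi_k-\tfrac12G_k+18\gamma(1+\Omega)v_k .$$

*Proof.* We omit the index $k$ and mark index $k+1$ by a prime. Put
$$I=\frac{\gamma(1-\theta)}a\langle g,h\rangle,\qquad J=\frac{\gamma(2-\theta)}a\langle g,y\rangle .$$
Expanding the squares in (S1), (4) and (S2) gives

$$\begin{aligned}
\mathbb E_kZ'&=Z-G+I+\tfrac\gamma2\big(\|g\|^2+v+e\big),\\
\mathbb E_kH'&\le(1-a)^2H+I+\gamma\big(\|g\|^2+v\big),\\
\mathbb E_kY'&\le(1-\beta)^2Y+J+4\gamma\|g\|^2+16\gamma v+16(1-\iota)\gamma e/\theta^2 .
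\end{aligned}$$

By smoothness, convexity and $\eta L\le1$,
$$\mathbb E_kF(x')\le(1-\beta)F(x)+\beta F(w)-\tfrac{\beta\eta}2\|g\|^2+\tfrac12\iota L\gamma^2e .$$
Split $\beta F(w)$ into $(\beta-\rho)F(w)+\rho F(w)$. Use $F(w)\le F(x)-\langle g,x-w\rangle$ in the first part and $F(w)\le F(w_*)+G$ in the second. Since $\beta(x-w)=\gamma(Ah+y)$, we have $\frac ma(\beta-\rho)\langle g,x-w\rangle=2I+J$. Therefore

$$\mathbb E_kX'\le(1-\rho)X+\tfrac38G-2I-J-32\gamma(1+\Omega)\|g\|^2+\tfrac32\,\iota\gamma\,\frac{\gamma L}a\,e .$$

Add the four inequalities. The terms $I$ and $J$ cancel. By the choice of $\iota$, the coefficient of $e$ is at most $16\gamma\big(1+\min(\theta^{-2},\gamma L/a)\big)$. Assumption 4 gives
$$e\le\omega\big(2(1-\theta)\|h\|^2+2\theta^2\|g\|^2+\theta^2v\big).$$
Since $\gamma(1-\theta)\|h\|^2\le2a^2H$, the terms in $e$ total at most
$$\frac{64a^2\Omega}{\theta^2}H+32\gamma\Omega\|g\|^2+16\gamma\Omega v .$$
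By (5), the first of these is at most $aH/8$. The total coefficient of $\|g\|^2$ is now nonpositive, and that of $v$ is at most $18\gamma(1+\Omega)$.

Finally, the definition of $z$ gives
$$\rho Z\le\frac\rho\gamma\|w-w_*\|^2+2\rho H\le\frac G8+\frac a4H .$$
We use this to replace $Z$ by $(1-\rho)Z$. The coefficient of $G$ becomes $-1+\frac38+\frac18=-\frac12$. The coefficient of $H$ becomes $(1-a)^2+\frac{3a}8\le1-\rho$, and $(1-\beta)^2\le1-\rho$ as well. ∎

### A.2 Lemmas for the lower bound

The hypotheses of Theorem 3 hold in this subsection, and $\rho$ is the rate of the given tuning. In particular $a\le\min(1,2/\tau)$. Set

$$\nu=\frac\theta a,\qquad b=\gamma aL,\qquad u_-=\max\big(a,\sqrt{b/\kappa}\big),\qquad u_+=\min\big(1/\nu,\sqrt b\big).$$

Choose $\pi_1,\dots,\pi_N\in\{-1,0,1\}$ with sum zero and with at most one $\pi_i$ equal to zero. Then $\bar\pi=\frac1N\sum_i\pi_i^2\ge2/3$.

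**Mean dynamics of one coordinate.** Let $W_t$ be the mean of one coordinate of the model, and let $U_t$ be $\gamma$ times the mean of the same coordinate of the average memory. Suppose that $\gamma a$ times the mean partial derivative of $F$ equals $\ell W_t+n_t$. Then (4) gives

$$U_{t+1}-U_t=-aU_t+\ell W_t+n_t,\qquad V_t:=W_t-W_{t+1}=U_t+\nu(U_{t+1}-U_t).\tag{S3}$$

For a bounded sequence $(\xi_t)$ and $u>0$, let $\widehat\xi(u)=\sum_{t\ge0}\xi_t(1+u)^{-t-1}$. The transform of $\xi_{t+1}-\xi_t$ is $u\widehat\xi-\xi_0$. By Cauchy–Schwarz,

$$\sum_t\xi_t^2\ge2u\,\widehat\xi(u)^2 .\tag{S4}$$

Transforming (S3) gives

$$(u+a)\widehat U=U_0+\ell\widehat W+\widehat n,\qquad \widehat V=W_0-u\widehat W=(1+\nu u)\widehat U-\nu U_0.\tag{S5}$$

With $P_\ell(u)=u(u+a)+\ell(1+\nu u)$, eliminating $\widehat U$ yields

$$P_\ell(u)\widehat W=(u+a)(W_0+\nu U_0)-(1+\nu u)(U_0+\widehat n).\tag{S6}$$

**Lemma 3 (Constraints from scalar quadratics).**
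$$\rho\le\frac1\tau,\qquad b\le4,\qquad b\nu\le4,\qquad\rho\le\frac{4b}{\kappa u_-}.$$

*Proof.* Take $F_1=\frac\mu2(w\mp1)^2$ and $F_i=\frac\mu2w^2$ for $i>1$, with minimizers $\pm1/N$. Let $\mathcal C_{\rm up}(x)$ be $(1+\omega_{\rm up})x$ with probability $1/(1+\omega_{\rm up})$, and zero otherwise. Couple the two instances. With probability $(1-1/\tau)^k$, worker 1 is inactive or has its message erased in each of the first $k$ rounds, and the two iterates agree. One instance therefore has mean squared error at least $(1-1/\tau)^k/N^2$. Hence $\rho\le1/\tau$.

Next we claim that, for $\lambda\in\{\mu,L\}$, both complex roots of $P_{\gamma a\lambda}$ satisfy $|1+u|^2\le1-\rho$.

Take $F_i=\frac\lambda2w^2$, identity operators and $w_0=1$. By (S6), $\widehat W=(u+a)/P_{\gamma a\lambda}(u)$. By Definition 1, the series $\widehat W$ is analytic where $|1+u|^2>1-\rho$. This proves the claim for every root other than $-a$.

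For $u=-a$, take $F_i=\frac\mu2(w-\pi_i)^2$ and $\mathcal C_{\rm up}(x)=(1\pm\sqrt{\omega_{\rm up}})x$ with a uniform sign. Then $\frac1N\sum_i\pi_i\mathbb E\Delta^i_k=-\mu\bar\pi(1-a)^k$. The conditional variance of $w_{k+1}$ is at least a fixed positive multiple of $\sum_i(\Delta^i_k)^2$. Hence $(1-a)^2\le1-\rho$, which completes the claim.

All these roots thus have modulus in $[\rho/2,2]$. For $\lambda=L$, their product is $b$ and their sum is $-(a+b\nu)$, so $b\le4$ and $b\nu\le4$. For $\lambda=\mu$, their product is $b/\kappa$ and their sum is at most $-a$. The larger modulus is then at least $u_-/2$, so the smaller is at most $2b/(\kappa u_-)$. ∎

**The main instance.** Fix $\lambda\in[\mu,L/4]$ and put $\ell=\gamma a\lambda$. Split $\mathbb R^d$ into $d/2$ blocks with coordinates $(q,s)$. Let $F_i$ be the sum over blocks of

$$f_i(q,s)=\frac\lambda2q^2+\frac L8s^2+\pi_i\frac{\sqrt{L\lambda}}2\,qs+\frac L4\max(q,0)^2 .$$

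The first three terms form a positive semidefinite quadratic whose Hessian has trace at most $L/2$. So $F_i$ is convex and $L$-smooth. The cross terms cancel in $F$, which is $\mu$-strongly convex with $w_*=0$ and $B=0$. Gradients are exact, and $w_0$ is the unit $q$-vector of the first block.

Both operators have the form
$$\mathcal C_{\rm up/dwn}(x)=x\pm\sqrt{\omega_{\rm up/dwn}}\,\|x\|\,\mathbf e ,$$
where the sign is uniform and $\mathbf e$ is the unit $q$-vector of an independent uniform block. They satisfy Assumption 4. We say that a call *hits* that block.

For a given horizon and $d$ large enough, with probability at least $1/2$ all drawn blocks are distinct and differ from the first. Conditionally on this event, the process is, up to relabeling, the *ideal run* in which every call hits a new block. Since $C_0$ does not depend on $d$, the ideal run satisfies $\mathbb E\|w_k\|^2\le2C_0(1-\rho)^k$ for all $k$. We work with this run from now on.

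A block other than the first is zero in the model and in all memories until it is hit. Afterwards the operators act on it as the identity. Count time $t$ from the end of the round of the hit, and take means conditionally on the history up to then. The $q$-coordinate follows (S3), with

$$n_t=\tfrac b2\,\mathbb E\max(q_t,0)\ \ge\ \tfrac b2\max(W_t,0).\tag{S7}$$

The initial values depend on the type of hit at round $k$:

- a downlink hit gives $U_0=0$ and $W_0=\pm\gamma\sqrt\omega\,\|\hat g_k\|$;
- an uplink hit by worker $i$ gives $U_0=\pm\gamma\alpha\sqrt{\omega_{\rm up}}\,\|\Delta^i_k\|/N$ and $W_0=-\nu U_0$.

Define also

$$D_t=W_t-a\sum_{j<t}(1-a)^{t-1-j}W_j,\qquad\text{so that}\qquad\widehat D=\frac u{u+a}\widehat W .\tag{S8}$$

All these sequences are almost surely bounded, because $\sum_k\mathbb E\|w_k\|^2<\infty$ and $0<a\le1$.

**Lemma 4 (Three feedback loops).** Let $\mathcal V,\mathcal D_{\rm dwn},\mathcal D_{\rm up}$ be constants such that, almost surely:

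- each downlink hit with $W_0>0$ has $\sum_tV_t^2\ge\mathcal VW_0^2$ and $\sum_tD_t^2\ge\mathcal D_{\rm dwn}W_0^2$;
- each uplink hit with $U_0>0$ has $\sum_tD_t^2\ge\mathcal D_{\rm up}U_0^2$.

Then
$$\text{(i) }\ \omega\mathcal V\le2,\qquad\text{(ii) }\ b\ell\,\frac\tau N\,\mathcal D_{\rm up}\le36,\qquad\text{(iii) }\ \omega\nu^2b\ell\,\frac\tau N\,\mathcal D_{\rm dwn}\le36 .$$

*Proof.* Let
$$\Sigma_g=\sum_k\mathbb E\|\gamma\hat g_k\|^2,\qquad\Sigma_\Delta=\sum_k\frac1N\sum_i\mathbb E\|\Delta^i_k\|^2,\qquad \zeta=\frac{\gamma^2a^2\omega_{\rm up}}{pN},$$
where $\Delta^i_k=\nabla F_i(w_k)-h^i_k$ for every worker, active or not.

The expected sum of $W_0^2$ over downlink hits is $\omega\Sigma_g$. The expected sum of $U_0^2$ over uplink hits is $\zeta\Sigma_\Delta$. Hits with a positive sign account for half of each sum. An uplink hit also gives $\gamma\hat g_k$ a component $\nu U_0$ in its own block, so
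$$\Sigma_g\ge\nu^2\zeta\Sigma_\Delta .$$
We have $\Sigma_\Delta>0$ because $\nabla F(w_0)\neq0$. We have $\Sigma_g<\infty$ because $\mathbb E\|\gamma\hat g_k\|^2\le\mathbb E\|w_{k+1}-w_k\|^2$. Both sums are therefore positive and finite.

In a block that has been hit, the $q$-component of $\gamma\hat g$ has conditional mean $V_t$. The $s$-component of $\frac1N\sum_i\pi_i\Delta^i$ has conditional mean $\bar\pi\sqrt{L\lambda}\,D_t/2$. By Jensen's inequality, the block contributes at least $\mathbb E\sum_tV_t^2$ to $\Sigma_g$, and at least $\frac{L\lambda}9\mathbb E\sum_tD_t^2$ to $\Sigma_\Delta$. Blocks are orthogonal, so

$$\Sigma_g\ge\frac\omega2\mathcal V\,\Sigma_g,\qquad\Sigma_\Delta\ge\frac{L\lambda}{18}\big(\zeta\,\mathcal D_{\rm up}\Sigma_\Delta+\omega\,\mathcal D_{\rm dwn}\Sigma_g\big).$$

Insert $\Sigma_g\ge\nu^2\zeta\Sigma_\Delta$ in the second inequality. Since $\omega_{\rm up}\ge1$, we have $L\lambda\zeta\ge b\ell\tau/(2N)$. Dividing by $\Sigma_g$ and $\Sigma_\Delta$ respectively proves the three claims. ∎

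## B Proofs of theorems

### B.1 Proof of Theorem 1

Let $Q=\gamma(1+\Omega)\tau/N$, so that $QL\le c$, and let $\Psi_k=\Phi_k+48QM_k/a$. Lemmas 1 and 2 give

$$\begin{aligned}\mathbb E_k\Psi_{k+1}&\le(1-\rho)\Phi_k+\Big(1-\frac a4\Big)\frac{48Q}aM_k-\Big(\frac12-168QL\Big)G_k+168Q\sigma_*^2\\&\le(1-\rho)\Psi_k+168Q\sigma_*^2,\end{aligned}$$

with $\rho=\gamma\mu/8$. Hence $\mathbb E\Psi_k\le(1-\rho)^k\Psi_0+1344\,Q\sigma_*^2/(\gamma\mu)$.

The definition of $z_k$ gives $\|w_k-w_*\|^2\le4\gamma(Z_k+H_k)\le4\gamma\Psi_k$. Since $h_0=y_0=0$ and $\gamma/a\le1/\mu$,
$$4\gamma\Psi_0\le2\delta_0^2+\frac{6\gamma L}a\delta_0^2+\frac{192\gamma Q}aB^2\le8\kappa\delta_0^2+\frac{B^2}{\mu L}.$$
Combining these bounds proves the theorem. ∎

### B.2 Proof of Theorem 2

In both tunings, $a=\gamma\mu=1/K$ and $a/\theta\le c/2$. Also $K\ge C\tau$ and $K\ge C(1+\omega)$. For $C$ large, this gives $\alpha\le1/(1+\omega_{\rm up})$ and $\theta\le1$. It remains to bound $a\Omega/\theta^2$ by $c/2$ and to check the second condition in (5).

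*Tuning I.* Here $\Omega\le2\omega$, so $a\Omega/\theta^2\le c^2/2$. From (2) and $N\ge\tau$,
$$\kappa(1+\omega)\le\mathcal K^2,\qquad\kappa(1+\omega)\sqrt\omega\le\mathcal K^{3/2},\qquad\kappa(1+\omega)\tau/N\le\mathcal K .$$
Since $\gamma L=\kappa/K$, we obtain
$$\gamma L(1+\Omega)\Big(\theta+\frac\tau N\Big)\le\frac4{cC^2}+\frac4{cC^{3/2}}+\frac2C,$$
which is at most $c$ for $C$ large.

*Tuning II.* Here $\gamma L/a\le\kappa$, so $\Omega\le2\kappa\omega\theta^2$. For $C$ large, it follows that $a\Omega/\theta^2\le2/C\le c/2$ and $\Omega\le8/(cC)^2\le1$. Then
$$\gamma L(1+\Omega)\Big(\theta+\frac\tau N\Big)\le\frac4{cC^2}+\frac2C\le c .$$
All these inequalities persist when $\gamma$ decreases.

If $N<\tau$, Tuning II has $K\le C\mathcal K$. Otherwise we use Tuning I. In either case, Theorem 1 gives the rate $1/(8K)\ge1/(8C\mathcal K)$. ∎

### B.3 Proof of Theorem 3

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Let $R=b/u_-$. Lemma 3 gives

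$$1/\rho\ge\tau,\qquad1/\rho\gtrsim\kappa/R,\qquad1/\rho\gtrsim\sqrt\kappa,\tag{S9}$$

where the last bound uses $R\le\sqrt{b\kappa}\le2\sqrt\kappa$. Relations (S3) and (S7) are positively homogeneous. We therefore normalize positive downlink hits to $W_0=1$ and positive uplink hits to $U_0=1$.

**Step 1: the uplink loop.** Suppose first that $u_-^2>b/4$. Since $\kappa\ge4$, this forces $u_-=a$, and so $R<4a\le8/\tau$.

Otherwise, choose $\lambda=u_-^2/(\gamma a)$, which lies in $[\mu,L/4]$. Then $\ell=u_-^2$ and

$$P_\ell(u_-)\le3u_-^2(1+\nu u_-).\tag{S10}$$

For an uplink hit, (S6) and $\widehat n\ge0$ give $-\widehat W(u_-)\ge1/(3u_-^2)$. By (S8) and (S4), we may take $\mathcal D_{\rm up}\gtrsim u_-^{-3}$. Lemma 4(ii) then gives $R\tau/N\lesssim1$. In both cases,

$$1/\rho\gtrsim\kappa\tau/N.\tag{S11}$$

**Step 2: the immediate response to a downlink hit.** Take $\lambda=\mu$ and put $b'=\ell+b/2$. By (S5) and (S7), $(u+a)\widehat U\ge b'\widehat W$. Multiplying by $u(1+\nu u)$ and using (S5) again,
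$$u(u+a)\widehat V\ge b'(1+\nu u)\big(1-\widehat V\big).$$
Let $u_0=\min(b/a,\,b/u_+)$, and note that $b/u_+=\max(b\nu,\sqrt b)$. Then $au_0\le b$ and $u_0^2\le b(1+\nu u_0)$, so $u_0(u_0+a)\le2b(1+\nu u_0)$. It follows that $\widehat V(u_0)\ge1/5$. By (S4) and Lemma 4(i),

$$\omega u_0\le25.\tag{S12}$$

If $\hat p\le p$, then $b\nu\ge b/a$, so $u_0=b/a$ and $b/a\le4$. Thus $(1+\omega)R\le(1+\omega)b/a\le29$. With (S9), this proves the last assertion of the theorem.

If $u_-\ge u_+/64$, then $R\le64u_0$, and (S12) gives $\omega R\lesssim1$. Step 3 treats the opposite case.

**Step 3: the rebound.** Assume $u_-<u_+/64$. Then $a<u_+$, so $u_0=b/u_+$. Lemma 3 and (S12) give

$$b\le29\,u_+/(1+\omega).\tag{S13}$$

Also $u_-^2\le b/4$, so we can again take $\ell=u_-^2$, and (S10) holds.

Consider a downlink hit. Inserting $\widehat n\ge\frac b2\widehat W$ into (S6) yields
$$\widehat n(u)\Big(P_\ell(u)+\frac b2(1+\nu u)\Big)\ge\frac b2(u+a).$$
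At $u=u_+$, we have $\nu u_+\le1$ and $P_\ell(u_+)\le2u_+^2+2u_-^2\le3b$. Hence $\widehat n(u_+)\ge u_+/8$.

Because $n_t\ge0$, the function $\widehat n$ is nonincreasing. This is where the one-sided term of the loss is essential. We obtain
$$\widehat n(u_-)\ge u_+/8\ge4(u_-+a).$$
Equations (S6) and (S10) now give
$$-\widehat W(u_-)\ge\frac{\widehat n(u_-)}{4u_-^2}\ge\frac{u_+}{32u_-^2}.$$
By (S5), (S8) and (S4), we may take $\mathcal V\gtrsim u_+^2/u_-$ and $\mathcal D_{\rm dwn}\gtrsim u_+^2/u_-^3$. Parts (i) and (iii) of Lemma 4 become

$$\omega u_+^2/u_-\lesssim1,\qquad \omega\,\frac\tau N\,(\nu u_+)^2R\lesssim1.\tag{S14}$$

If $u_+=\sqrt b$, the first inequality reads $\omega R\lesssim1$.

If $u_+=1/\nu$, the second inequality and (S9) give $1/\rho\gtrsim\kappa\omega\tau/N$. In this case we also use Lemma 3, $b/\kappa\le u_-^2$, (S13) and the first inequality of (S14), in that order:
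$$\rho^3\lesssim\frac{b^3}{\kappa^3u_-^3}\le\frac{b^2}{\kappa^2u_-}\lesssim\frac{u_+^2}{\kappa^2(1+\omega)^2u_-},\qquad\text{hence}\qquad\rho^3\kappa^2\omega(1+\omega)^2\lesssim1 .$$

**Step 4: conclusion.** Steps 2 and 3 show that at least one of the following holds:
$$1/\rho\gtrsim\kappa\omega,\qquad\text{or}\qquad1/\rho\gtrsim\kappa^{2/3}\big(\omega^{1/3}+\omega\big)+\kappa\omega\tau/N .$$
In the first case, note that $\kappa^{2/3}\omega\le\kappa\omega$ and $\kappa^{2/3}\omega^{1/3}=(\kappa\omega)^{1/3}(\sqrt\kappa)^{2/3}\le\kappa\omega+\sqrt\kappa$. Together with (S9) and (S11), either case gives $1/\rho\gtrsim\mathcal K$. ∎
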